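# The Reach and the Speed of PAV-AdaBoost with Naïve Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilbur, Yeganova, and Kim showed by example that PAV-AdaBoost can fit training data that linear AdaBoost cannot. We ask how far this advantage extends when documents have $n$ binary features and the weak learner is naïve Bayes or the difference of class centroids. If tied scores are separated lexicographically, we prove that the unbinned algorithm converges to the exact log odds on every training space, with no independence or weak learning assumption. The worst-case number of rounds needed to come within a small constant of the best training error is then $n^{\Theta(n)}$. The lower bound comes from a linearly separable space of $O(n)$ distinct documents, with very unequal masses, on which the error stays near $1/2$ for $n^{(1/2-o(1))n}$ rounds however ties are treated. Randomly perturbing the word weights by a fixed relative amount reduces the number of rounds to $O(n^2 2^n)$, for expected error. This is optimal up to a polynomial in $n$: on some spaces with noisy labels, PAV-AdaBoost needs $\Omega(2^n/n^3)$ rounds whatever linear scores it is given. All results concern the training space.

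**Keywords:** boosting, isotonic regression, naïve Bayes, convergence, lower bounds

## 1. Introduction

AdaBoost (Freund & Schapire, 1997) builds a classifier by calling a weak learner on a sequence of reweightings of the training data. In the version of Schapire and Singer (1999), each weak hypothesis is a real score and enters the final sum multiplied by a constant. Wilbur, Yeganova, and Kim (2005), hereafter WYK, replace this multiple by the best non-decreasing function of the score. They compute that function with the Pool Adjacent Violators (PAV) algorithm of Ayer et al. (1955), and call the result PAV-AdaBoost.

The change matters when the scores are linear in the features, as they are for binary naïve Bayes and for the centroid learner that WYK call Cmass. Linear AdaBoost then produces only linear classifiers, while PAV-AdaBoost can produce others. WYK measure this advantage on 1000 random training spaces with three words. PAV-AdaBoost with naïve Bayes usually beats the linear methods, but it matches the ideal ranking on only 38 of the spaces. They also suggest that boosting cannot compensate for dependence between words once the word weights have been summed into a score.

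We ask how much of the gap to the ideal can be closed, and how quickly. Standard convergence theorems (Collins, Schapire, & Singer, 2002; Mukherjee, Rudin, & Schapire, 2013) do not answer this, because they concern algorithms that optimize over a given class of hypotheses. Naïve Bayes sees only the frequencies of single words, and its score is dictated by them. Lower bounds based on the size of the weights in a linear separator do not answer it either, because the final hypothesis is not linear. We find that the whole gap can be closed, provided that distinct documents are never left tied. We then construct data on which this takes superexponentially many rounds, even though slightly different scores would succeed in polynomially many.

Section 2 defines the algorithm and the weak learners. Section 3 proves convergence to the ideal when there are no ties, and shows by example that ties can prevent it. Section 4 contains the main construction, which gives the lower bound $n^{(1/2-o(1))n}$ for weighted training spaces. Section 5 determines, up to a polynomial in $n$, the best worst-case speed attainable with any linear scores. Section 6 discusses related work and what remains open. An appendix derives the matrix lemma used in Section 4.

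## 2. PAV-AdaBoost with linear scores

A *training space* is a set $X\subseteq\{0,1\}^n$ of $m$ distinct documents, together with masses $a(x),b(x)\ge 0$ for the labels $+1$ and $-1$. The masses sum to one, both labels occur, and $a(x)+b(x)>0$ on $X$. Rational masses describe an ordinary sample with repetitions. For $f:X\to\mathbb R$ put

$$L(f)=\sum_{x\in X}\left(a(x)e^{-f(x)}+b(x)e^{f(x)}\right),\qquad L^*=2\sum_{x\in X}\sqrt{a(x)b(x)}.$$

The current weights are $A=ae^{-f}$ and $B=be^{f}$. We write $A(J)$ and $B(J)$ for their sums over a set $J$. Then

$$L(f)-L^*=\sum_{x\in X}\left(\sqrt{A(x)}-\sqrt{B(x)}\right)^2. \tag{1}$$

The classifier predicts $+1$ where $f>0$ and $-1$ elsewhere. Let $\operatorname{err}(f)$ be its training error. The *ideal* error is $\operatorname{err}^*=\sum_x\min(a(x),b(x))$. We use the known inequality (Zhang, 2004)

$$\operatorname{err}(f)-\operatorname{err}^*\le\sqrt{2(L(f)-L^*)}. \tag{2}$$

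To verify it, note that a document given its minority label contributes $|a-b|$ to the left side and at least $(\sqrt a-\sqrt b)^2$ to (1). Then apply Cauchy–Schwarz, using $\sum_x(\sqrt a+\sqrt b)^2\le2$.

### 2.1. PAV-AdaBoost algorithm

Fix a finite truncation level $\lambda\ge2$ and put $f_0=0$. In round $t=1,2,\ldots$ perform the following steps.

(i) Give the weights belonging to $f_{t-1}$ to the weak learner, and receive a score $h_t$.

(ii) Among non-decreasing functions $k$ with values in $[-\lambda,\lambda]$, let $k_t$ minimize $L(f_{t-1}+k\circ h_t)$.

(iii) Put $f_t=f_{t-1}+k_t\circ h_t$.

This is the pure (unbinned) algorithm of WYK, truncated as in their Corollary 1. By strict convexity the step $k_t\circ h_t$ is unique. We write $L_t=L(f_t)$, so that $1=L_0\ge L_1\ge\cdots$.

The usual description of the PAV solution lets us identify a step. Suppose that the documents, in increasing order of score, are divided into consecutive *pools* $J$, with no tie split between pools. Suppose that the numbers $\frac12\ln(A(J)/B(J))$ are non-decreasing and lie in $[-\lambda,\lambda]$, and that

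$$\frac{A(I)}{A(J)}\ge\frac{B(I)}{B(J)}\quad\text{for every initial segment } I \text{ of every pool } J. \tag{3}$$

Then the step equals $\frac12\ln(A(J)/B(J))$ on $J$. Indeed, after this step $A-B$ sums to zero on each pool and has a nonnegative sum on each initial segment. Hence $\sum_x(A-B)g\le0$ for every non-decreasing $g$, with equality for the step itself. Since $B-A$ is the gradient of the convex function $L$, the step is optimal.

### 2.2. The weak learners

Let $P=A/A(X)$ and $Q=B/B(X)$ be the current distributions of the two classes. Let $p_j$ and $q_j$ be the frequencies of word $j$ under $P$ and $Q$. A *linear score* has the form $h(x)=u\cdot x$; an additive constant would not affect the algorithm. *Cmass* takes $u_j=p_j-q_j$. *Naïve Bayes* takes

$$u_j=\ln\frac{p_j+\nu}{1-p_j+\nu}-\ln\frac{q_j+\nu}{1-q_j+\nu}.$$

Here $\nu\ge0$ is a smoothing constant, which must be positive if some frequency is 0 or 1.

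Call $u$ *sign-consistent* if there are signs $\sigma_j\in\{\pm1\}$ such that

$$\sigma_ju_j\ge0\quad\text{and}\quad\sigma_j(p_j-q_j)\ge0\qquad(1\le j\le n). \tag{4}$$

Both learners are sign-consistent, and for both $u_j=0$ only if $p_j=q_j$.

Algorithm 2.1 gives the same step to documents with equal scores. We say that it *pools* ties. To break ties *lexicographically*, add to $u$ a positive multiple of $(1,2,4,\ldots,2^{n-1})$. The multiple is taken small enough to preserve all strict inequalities between scores and the signs of all nonzero weights. For either learner, the result is sign-consistent and gives distinct scores to distinct documents.

## 3. The full extent of the training advantage

Put $\rho=P-Q$. For a score $h$ define

$$R(s)=\sum_{x:\,h(x)>s}\rho(x),\qquad \gamma=\max_sR(s)\ge0.$$

Thus $\gamma$ measures the best single cut in the ranking. We first show that it suffices to compare $\gamma$ with $\|\rho\|_1$. The scores are allowed to be random, for use in Section 5.

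**Lemma 1.** *Let $\Lambda\ge1$. Suppose that in every round, conditionally on the previous rounds, $\|\rho\|_1\le4\Lambda(\mathbb E\gamma^2)^{1/2}$. Then for $t\ge1$*

$$\mathbb E L_t-L^*\le100\Lambda^2/t.$$

*If $L^*=0$, then also $\mathbb EL_t\le\exp(-t/(100\Lambda^2))$.*

**Proof:** Condition on the past, and write $L$ for the current loss and $r=A-B$. Let $\beta$ be the maximum of $\sum_xr(x)g(h(x))$ over non-decreasing $g$ with values $\pm1$. Constants are allowed, so $|A(X)-B(X)|\le\beta\le L$. For the maximizing $g$, the step $\theta g$ with $\theta=\beta/(2L)$ is admissible. The next loss $L'$ therefore satisfies

$$L'\le L\cosh\theta-\beta\sinh\theta\le L+L\theta^2-\beta\theta=L-\frac{\beta^2}{4L}. \tag{5}$$

Now

$$r=\frac L2\,\rho+\frac{A(X)-B(X)}2\,(P+Q),$$

and the last term has $\ell_1$ norm $|A(X)-B(X)|\le\beta$. Pairing this identity with the $\pm1$ function of the best cut gives $L\gamma\le2\beta$. By (1) and the hypothesis,

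$$L-L^*\le\|r\|_1\le 2\Lambda L(\mathbb E\gamma^2)^{1/2}+|A(X)-B(X)|\le5\Lambda(\mathbb E\beta^2)^{1/2}.$$

With $K=100\Lambda^2$, inequality (5) gives $\mathbb EL'\le L-(L-L^*)^2/(KL)$. This proves the assertion for $L^*=0$.

In general put $\Delta_t=\mathbb EL_t-L^*$. Since $L\le1$, Jensen's inequality gives $\Delta_{t+1}\le\Delta_t-\Delta_t^2/K$. Hence $1/\Delta_t$ increases by at least $1/K$ in each round for as long as $\Delta_t>0$. ∎

Naïve Bayes may rank most pairs of documents wrongly, but the positive class never has the smaller mean score. More generally, for any sign-consistent $u$,

$$\int R(s)\,ds=\sum_x\rho(x)\,u\cdot x=u\cdot(p-q)\ge0.$$

So the positive part of $R$ has at least as much area as the negative part. Since $R$ vanishes outside an interval of length $\|u\|_1$, we obtain

$$\int|R(s)|\,ds\le2\gamma\|u\|_1. \tag{6}$$

A cut in the wrong direction thus forces a cut in the right direction somewhere else, and PAV will find it.

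**Theorem 1.** *Suppose that in every round the score is linear, sign-consistent, and one-to-one on $X$. This holds for naïve Bayes and for Cmass when ties are broken lexicographically. Then on every training space*

$$L_t-L^*\le\frac{100\,n^{n+2}}{t},\qquad \lim_{t\to\infty}f_t(x)=\frac12\ln\frac{a(x)}{b(x)}\in[-\infty,\infty]\quad(x\in X).$$

*In particular, from some round onward, a document with a larger proportion of positive labels always ranks above one with a smaller proportion.*

**Proof:** Fix a round, list the documents as $x_1,\ldots,x_m$ in increasing order of score, and take signs as in (4). Consider the polyhedron of vectors $v$ satisfying

$$v\cdot(x_{i+1}-x_i)\ge1\quad(1\le i<m),\qquad \sigma_jv_j\ge0\quad(1\le j\le n).$$

It contains a multiple of $u$ and lies in an orthant, so it has a vertex $v$. This vertex solves a nonsingular $n\times n$ system whose coefficients and right sides lie in $\{-1,0,1\}$. Cramer's rule and Hadamard's inequality give $|v_j|\le n^{n/2}$. Hence $\|v\|_1\le\Lambda:=n^{n/2+1}$.

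The vector $v$ is sign-consistent. It orders $X$ as $u$ does, so it has the same $\gamma$. Put $R_i=\sum_{l>i}\rho(x_l)$, so that $R_0=R_m=0$ and $\rho(x_i)=R_{i-1}-R_i$. The function $R$ belonging to $v$ takes the values $R_1,\ldots,R_{m-1}$ on disjoint intervals of length at least one. By (6),

$$\|\rho\|_1\le2\sum_i|R_i|\le2\int|R(s)|\,ds\le4\Lambda\gamma.$$

Lemma 1 gives the rate. Each term of (1) therefore tends to zero, which gives the limit of $f_t(x)$. The last assertion follows because $X$ is finite. ∎

The condition on ties cannot be dropped. For the exclusive-or of two words with uniform masses, both learners return $u=0$ and the error stays at $1/2$. Nor is it enough that the masses be generic, because PAV can create ties itself.

### 3.1. Example

Consider the following sample of 200 documents with two words.

| Document $x_1x_2$ | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
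| Positive labels | 20 | 2 | 19 | 60 |
| Negative labels | 60 | 18 | 1 | 20 |

Initially $p_2>p_1>q_1>q_2$. Both learners therefore give $0<u_1<u_2$ and rank the documents in the order shown. The pools are $\{00,10\}$ and $\{01,11\}$. After the step, each value of $x_2$ carries equal positive and negative weight. Hence $p_2=q_2$, and the next score depends only on $x_1$.

Suppose that ties are pooled. By sign-consistency, the next step balances the two labels at each value of $x_1$, and the words then continue to alternate. Truncation never acts. Indeed, each pool $J$ contains 00 or 11, so $A(J)B(J)\ge0.03$, while $A(J),B(J)\le1$.

Thus every $f_t$ is a function of $x_1$ plus a function of $x_2$. The log odds do not have this form, since $\frac13\cdot3\ne\frac19\cdot19$. So $L_t$ does not tend to $L^*$. The same argument applies to all masses sufficiently close to these.

## 4. A lower bound for naïve Bayes and Cmass

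The factor $n^n$ in Theorem 1 comes from rankings that can be realized only by very precise weights. One might expect the algorithm to leave such a ranking after a round or two. We show that it can be held among them.

**Theorem 2.** *For all sufficiently large $n$ there is a linearly separable training space with $n$ words, at most $6n$ distinct documents, and rational masses, that has the following property. PAV-AdaBoost with naïve Bayes or Cmass has training error at least $1/2-o(1)$ after each of its first $n^{(1/2-o(1))n}$ rounds. The same space and bounds apply for every $\lambda\ge2$ and every $\nu\ge0$, whether ties are pooled or broken in any manner.*

The masses are very unequal, so a sample realizing them with unit weights would be superexponentially large.

The construction has three parts. Two *blocks* hold nearly all the mass, but their two classes have almost identical word frequencies. Light *decoys* tilt those frequencies so that, within each block, every positive document scores below every negative one. PAV must then treat each block as a unit. If the decoys were reweighted, this ranking could be lost. To prevent that, we add *drivers*, which keep the algorithm alternating between two rankings. In both rankings the decoys lie inside a pool whose step is exactly zero.

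The blocks come from the following consequence of a theorem of Alon and Vũ (1997), derived in the appendix.

**Lemma 2.** *For all large $N$ there are linearly independent $z_1,\ldots,z_N\in\{\pm1\}^N$, a rational probability vector $c$, a coordinate unit vector $e$, a rational $w\in[-1,1]^N$, and a rational number $0<\varepsilon\le N^{-(1/2-o(1))N}$ such that*

$$\sum_ic_iz_i=\varepsilon e,\qquad w\cdot z_i=-\varepsilon\quad(1\le i\le N). \tag{7}$$

### 4.1. The training space

In this section we code the presence of a word by $+1$ and its absence by $-1$. This does not change the ranking given by any vector of word weights. A document is a pair consisting of a pattern on 22 *control* words and a pattern on the remaining $N=n-22$ words. Define control patterns $S,D_1,D_2$ as follows.

| Number of control words | 2 | 2 | 14 | 4 |
|---|---|---|---|---|
| $S$ | $+$ | $+$ | $+$ | $+$ |
| $D_1$ | $+$ | $-$ | $+$ | $-$ |
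| $D_2$ | $+$ | $-$ | $-$ | $+$ |

Let $C$ be $+1$ on half of the words in each column and $-1$ on the other half. Then $C$ is orthogonal to $S,D_1,D_2$. All four patterns have squared length 22, and

$$S\cdot D_1=10,\qquad S\cdot D_2=-10,\qquad D_1\cdot D_2=-14. \tag{8}$$

Take the objects of Lemma 2 and put $\eta=20N\varepsilon$. Let $\mathbf 1$ be the vector of $N$ ones. The point $(w-e)/2$ lies in $[-1,1]^N$. By Carathéodory's theorem it is a rational convex combination $\sum_l\pi_l\zeta_l$ of at most $N+1$ vectors $\zeta_l\in\{\pm1\}^N$.

The positive documents are listed below. Any of mass zero are omitted.

| Role | Positive document | Mass |
|---|---|---|
| Block | $(S,z_i)$ | $c_i(1+\eta)/2$ |
| Block | $(-S,z_i)$ | $c_i(1-\eta)/2$ |
| Driver | each of $(D_1,\pm\mathbf 1)$ and $(D_2,\pm\mathbf 1)$ | $\eta/2$ |
| Decoy | $(C,\zeta_l)$ | $2\varepsilon\pi_l$ |

For each positive document $x$, include $-x$ as a negative document with the same mass and role. There are at most $6N+10\le6n$ documents. Their total mass is $2(1+2\eta+2\varepsilon)$. We leave the masses unnormalized, since this affects neither scores nor steps.

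A *group* consists of all documents with a given control pattern. The two blocks are the groups $S$ and $-S$. Notice that block $S$ contains the positive documents $(S,z_i)$ and the negative documents $(S,-z_i)$.

The vector $\big(N(D_1+D_2+C),\,-w\big)$ separates the classes. Its inner product is $\varepsilon$ with a positive block document, at least $7N$ with a positive driver, and at least $21N$ with a positive decoy. In particular $\operatorname{err}^*=L^*=0$.

### 4.2. The course of the algorithm

Let $\alpha_+$ and $\alpha_-$ be the current total positive weights in blocks $S$ and $-S$. Let $d_1$ and $d_2$ be the current total weights of groups $D_1$ and $D_2$.

**Lemma 3.** *Let $N$ be large, and run any of the algorithms in Theorem 2. For $0\le t\le1/(300\eta)$ the following hold after $t$ rounds.*

(a) *The function $f_t$ is odd, is constant on each group, and vanishes on the decoys.*

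(b) *$\eta\exp(-3\eta t)\le d_1,d_2\le\eta$.*

(c) *If $t$ is even, then $\alpha_+-\alpha_-=d_2$. If $t$ is odd, then $\alpha_--\alpha_+=d_1$.*

**Proof:** The statements hold at $t=0$. Assume them after $t$ rounds, and suppose first that $t$ is even. Note that $d_1,d_2\in[0.99\eta,\eta]$.

*The word weights.* By (a), $\alpha_+\alpha_-$ retains its initial value $(1-\eta^2)/4$. By (c), $(\alpha_++\alpha_-)^2=1-\eta^2+d_2^2$. Hence

$$1-\eta^2\le\alpha_++\alpha_-\le1,\qquad \alpha_\pm\ge\tfrac13,\qquad A(X)\ge1. \tag{9}$$

Put $\mu=\sum_xA(x)x$, and split it as $(\mu',\mu'')$ between the control words and the others. By (a), the weights within a block are still proportional to $c_i$, and the two documents in a driver group have equal weights. Using (c) and (7), we get

$$\mu'=d_1D_1+d_2D_2+d_2S+2\varepsilon C,\qquad \mu''=\varepsilon w+(\alpha_++\alpha_--1)\varepsilon e. \tag{10}$$

Since $f_t$ is odd, $B(-x)=A(x)$. Therefore $p_j=1-q_j=\frac12(1+\mu_j/A(X))$. After multiplication by a common positive constant, the Cmass weights are $u_j=\mu_j$ and the naïve Bayes weights are

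$$u_j=H\operatorname{artanh}(\mu_j/H),\qquad H=(1+2\nu)A(X)\ge1.$$

All $|\mu_j|$ are at most $4\eta\le1/2$. For either learner it follows that

$$|u_j-\mu_j|\le|\mu_j|^3. \tag{11}$$

Split $u=(u',u'')$ in the same way as $\mu$.

*The order within a block.* By (9)–(11),

$$\|u''-\varepsilon w\|_\infty\le\varepsilon\eta^2+8\varepsilon^3.$$

For large $N$ this gives $\|u''\|_\infty\le2\varepsilon$. By (7) it also gives

$$u''\cdot z_i\le-\varepsilon^2+N(\varepsilon\eta^2+8\varepsilon^3)=-\varepsilon^2\left(1-400N^3\varepsilon-8N\varepsilon\right)<0.$$

Thus, within either block, every positive document scores strictly below every negative document.

*The order of the groups.* Put $V=D_1+D_2+S$. By (10) and (11),

$$\|u'-\eta V\|_\infty\le0.03\eta+2\varepsilon+64\eta^3.$$

The score of a document with control pattern $G$ therefore differs from $\eta V\cdot G$ by at most

$$22(0.03\eta+2\varepsilon+64\eta^3)+2N\varepsilon=(0.76+o(1))\eta<\eta.$$

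From (8) we obtain the following values.

| Pattern $G$ | $-S$ | $-D_1$ | $D_2$ | $\pm C$ | $-D_2$ | $D_1$ | $S$ |
|---|---|---|---|---|---|---|---|
| $V\cdot G$ | $-22$ | $-18$ | $-2$ | $0$ | $2$ | $18$ | $22$ |
| Positive weight | $\alpha_-$ | $0$ | $d_2$ | $2\varepsilon$ | $0$ | $d_1$ | $\alpha_+$ |
| Negative weight | $\alpha_+$ | $d_1$ | $0$ | $2\varepsilon$ | $d_2$ | $0$ | $\alpha_-$ |

Consecutive values of $V\cdot G$ differ by at least 2. The scores thus place the seven columns strictly in the order shown.

*The pools.* Form one pool from the first two columns, one from the middle three, and one from the last two. In each outer pool all positive documents precede all negative ones, so (3) holds.

The middle pool has equal positive and negative weight. It begins with positive weight $d_2$, which exceeds the negative weight $2\varepsilon$ of the decoys, and its remaining negative weight comes last. So (3) holds there too. Neither argument depends on the treatment of ties.

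The steps on the three pools are consequently $-\kappa,0,\kappa$, where

$$0<\kappa=\frac12\ln\frac{\alpha_++d_1}{\alpha_-}=\frac12\ln\left(1+\frac{d_1+d_2}{\alpha_-}\right)\le3\eta<\lambda.$$

This preserves (a). It multiplies $d_1$ by $\exp(-\kappa)$ and leaves $d_2$ unchanged, which gives (b). After the step the top pool has equal positive and negative weight. The new values therefore satisfy $\alpha_++d_1=\alpha_-$, which is (c) for $t+1$.

If $t$ is odd, replace $(D_1,D_2,S)$ by $(D_2,D_1,-S)$, and interchange $d_1$ with $d_2$ and $\alpha_+$ with $\alpha_-$. The inner products (8) are unchanged, so the same argument applies. ∎

**Proof of Theorem 2:** For $t\le1/(300\eta)$, the function $f_t$ is constant on each block. Each block has original mass at least $(1-\eta)/2$ of each label. After normalization,

$$\operatorname{err}(f_t)\ge\frac{1-\eta}{2(1+2\eta+2\varepsilon)}\ge\frac12-2\eta.$$

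Finally, $\eta\to0$ and $1/(300\eta)=1/(6000N\varepsilon)\ge n^{(1/2-o(1))n}$. ∎

## 5. The best speed attainable with linear scores

The construction depends on the exact weights chosen by the learner. A small random change in those weights removes the obstacle.

### 5.1. Perturbed weak learner

Fix $0<\delta\le1$. In each round perform the following steps.

(i) Obtain sign-consistent weights $u$, with signs $\sigma_j$ as in (4). If $u\ne0$, rescale it so that $\|u\|_\infty=1$.

(ii) Draw fresh independent $\xi_1,\ldots,\xi_n$, uniform on $[0,1]$.

(iii) Return the linear score with weights $\tilde u_j=u_j+\delta\sigma_j\xi_j$.

**Theorem 3.** *Let the training space have $n$ words and $m$ distinct documents, and put $K=4000\,n^2m/\delta^2$. With weak learner 5.1,*

$$\mathbb EL_t-L^*\le K/t.$$

*If no document carries both labels, then also $\mathbb E\operatorname{err}(f_t)\le\exp(-t/K)$.*

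**Proof:** Fix a round and condition on the past. Put $\tau=2\pi/\delta$ and

$$F=\sum_x\rho(x)\exp(i\tau\,\tilde u\cdot x).$$

If $x$ and $x'$ differ in word $j$, then $\exp(i\tau\,\tilde u\cdot(x-x'))$ contains the independent factor $\exp(\pm2\pi i\xi_j)$, which has mean zero. Hence $\mathbb E|F|^2=\|\rho\|_2^2$.

Since $\rho$ sums to zero, we also have $F=i\tau\int e^{i\tau s}R(s)\,ds$, where $R$ belongs to $\tilde u$. The vector $\tilde u$ is sign-consistent and $\|\tilde u\|_1\le2n$. By (6), $|F|\le8\pi n\gamma/\delta$. Therefore

$$\|\rho\|_1\le\sqrt m\,\|\rho\|_2\le\frac{8\pi n\sqrt m}{\delta}\,(\mathbb E\gamma^2)^{1/2}.$$

Apply Lemma 1 with $\Lambda=2\pi n\sqrt m/\delta$. For the last assertion use $\operatorname{err}(f)\le L(f)$. ∎

On the space of Theorem 2, the expected training error of the perturbed algorithm is thus at most $\exp(-\delta^2t/(24000n^3))$. The delay in that theorem is caused by the learner's choice of scores.

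The factor $m$ in Theorem 3 cannot be avoided by any choice of linear scores.

**Theorem 4.** *Let $X\subseteq\{0,1\}^n$ be any set of $m$ documents. Five copies of each document can be labeled, with either one or three of the copies positive, so that the following holds. For every sequence of linear scores, every $\lambda\ge2$, and every*

$$1\le T\le\frac{m}{105\,n(1+\ln m)^2},$$

*PAV-AdaBoost satisfies $\operatorname{err}(f_T)\ge\operatorname{err}^*+1/20$.*

**Proof:** We may assume $n\ge3$, since otherwise there is no such $T$. Norms and inner products in this proof are the Euclidean ones on $\mathbb R^X$.

Halfspaces cut out at most $2\sum_{i\le n}\binom{m-1}{i}\le2m^n$ subsets of $X$ (Cover, 1965). Put $\ell=\ln(8m^n)\le n(1+\ln m)$. By Hoeffding's inequality and a union bound, uniformly random signs $y\in\{\pm1\}^X$ satisfy

$$\Big|\sum_{x\in J}y(x)\Big|\le\sqrt{2\ell|J|}\quad\text{for all these subsets } J \tag{12}$$

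with probability at least $1/2$. Fix such a $y$. Replacing it by $-y$ if necessary, assume that at least half of its entries are $+1$. Give document $x$ exactly $2+y(x)$ positive and $3-y(x)$ negative labels.

Let $g$ be a non-decreasing function of a linear score. List the values of its positive part $g^+$ as $g_{(1)}\ge\cdots\ge g_{(m)}$. Integrating (12) over the level sets $\{g>s\}$, $s>0$, gives

$$|\langle y,g^+\rangle|\le\sqrt{2\ell}\sum_ig_{(i)}\left(\sqrt i-\sqrt{i-1}\right)\le\sqrt{2\ell(1+\ln m)}\,\|g^+\|.$$

The same bound holds for the negative part. Hence

$$|\langle y,g\rangle|\le2\sqrt{\ell(1+\ln m)}\,\|g\|. \tag{13}$$

Let $f^\circ$ be the constant $\frac12\ln\frac23$, which is less than $-1/5$. Direct calculation gives $\nabla L(f^\circ)=-y/(\sqrt6\,m)$. The Hessian of $L$ is everywhere diagonal, with entries at least $2\sqrt{a(x)b(x)}\ge4/(5m)$.

Put $g_1=f_1-f^\circ$ and $g_t=f_t-f_{t-1}$ for $t\ge2$. Each $g_t$ is a non-decreasing function of a linear score. The function $f_1$ minimizes $L$ over a convex set containing $f^\circ$. Likewise, $f_t$ minimizes $L$ over a convex set containing $f_{t-1}$. With $Y^2=\sum_{t\le T}\|g_t\|^2$, strong convexity gives

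$$L(f^\circ)-L(f_T)\ge\frac{2}{5m}Y^2.$$

Strong convexity at $f^\circ$ also gives

$$L(f^\circ)-L(f_T)\le\frac{\langle y,f_T-f^\circ\rangle}{\sqrt6\,m}-\frac{2}{5m}\|f_T-f^\circ\|^2.$$

Combine these inequalities, apply (13) to each $g_t$, and use $\sum_t\|g_t\|\le\sqrt T\,Y$. The result is

$$\|f_T-f^\circ\|^2\le\frac5{\sqrt6}\sqrt{T\ell(1+\ln m)}\;Y-Y^2\le\frac{25}{24}\,T\ell(1+\ln m)\le\frac m{100}.$$

Each document with $f_T(x)>0$ contributes more than $1/25$ to the left side, so there are at most $m/4$ of them. At least $m/4$ documents with $y(x)=+1$ are therefore classified as negative. Each adds $1/(5m)$ to the excess error. ∎

Taking $m\le2^n$ in the upper bounds and $X=\{0,1\}^n$ in Theorem 4, and using (2), we obtain the following summary.

**Corollary 1.** *Consider the number of rounds PAV-AdaBoost needs to bring the expected training error within $1/25$ of the ideal. In the worst case over training spaces with $n$ words, it has the following bounds.*

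| Weak learner | Lower bound | Upper bound |
|---|---|---|
| Naïve Bayes or Cmass, ties pooled ($n\ge2$) | infinite | none |
| Naïve Bayes or Cmass, ties broken lexicographically | $n^{(1/2-o(1))n}$ | $O(n^{n+2})$ |
| Naïve Bayes or Cmass, perturbed with fixed $\delta$ | $\Omega(2^n/n^3)$ | $O(n^22^n)$ |
| Best possible choice of linear scores | $\Omega(2^n/n^3)$ | $O(n^22^n)$ |

## 6. Discussion

Boosted naïve Bayes was studied before WYK. Elkan (1997) observed that a vote of naïve Bayes classifiers is a network with one hidden layer, and so can represent nonlinear rules. Ting and Zheng (2003) found experimentally that ordinary boosting often does little for this learner. Servedio (2002) proved that a weighted average of the labeled examples is a weak hypothesis when the data are linearly separable with a margin. Mannor and Meir (2002) and Alon et al. (2023) used discrepancy theory to study when suitably chosen halfspaces are weak hypotheses for more general labelings. Theorem 1 requires no margin, and the direction of the score is supplied by the word frequencies. We know of no earlier proof that a boosted form of naïve Bayes reaches the exact log odds on every distribution over binary features.

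The closest lower bounds we know are those of Mukherjee, Rudin, and Schapire (2013). They show that linear AdaBoost can need exponentially many rounds to approach its minimum loss, because every good combination has large norm. No argument that ignores the choice of scores can prove Theorem 2, since by Theorem 3 other linear scores fit the same data quickly. Theorem 4 also does not follow from a limit on representation. Monotone functions of one injective score and of its negative can already produce any labeling, as in the appendix of WYK. Our proof uses the optimality of each PAV step to bound the total squared length of the steps.

Several ingredients are borrowed. The determinant estimate in Theorem 1 is the classical one for threshold weights (Muroga, Toda, & Takasu, 1961). The matrices of Alon and Vũ build on a construction of Håstad (1994). The alternation of the drivers was suggested by the small example with which Mukherjee, Rudin, and Schapire show that AdaBoost's excess loss can decay as slowly as $1/t$. The Fourier calculation in Theorem 3 and the random signs in Theorem 4 are standard methods of discrepancy theory (Beck & Chen, 1987).

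Theorem 1 does not conflict with the experiments of WYK, which place scores in predetermined bins and can therefore create ties. It shows that the unbinned algorithm, with ties broken and enough rounds, attains the ideal ranking on every space of the kind they sampled. On the training space, then, summing word weights does not prevent boosting from accounting for dependence between words. This says nothing in favor of generalization. When few documents repeat, reaching the ideal amounts to memorizing the labels, which is consistent with the overtraining that WYK report.

Two questions remain open. Our bounds for lexicographic naïve Bayes determine the logarithm of the worst-case number of rounds only up to a factor of two. Also, Theorem 2 uses very unequal masses. We do not know whether a superpolynomial delay can occur, with ties broken lexicographically, on a sample of polynomial size with unit weights.

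## Appendix

We use the following theorem of Alon and Vũ (1997). Let $\chi(N)$ be the largest absolute value of an entry in the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$. Then $\chi(N)=N^{(1/2+o(1))N}$.

**Proof of Lemma 2:** Let $M$ attain $\chi(N-1)$. With $\mathbf 1$ denoting a column of ones of the appropriate length, form the $N\times N$ matrix of signs

$$W=\begin{pmatrix}1&\mathbf 1^{\mathsf T}\\ \mathbf 1&\mathbf 1\mathbf 1^{\mathsf T}-2M\end{pmatrix}.$$

The Schur complement of the upper left entry is $-2M$. So $W$ is invertible, and the lower right block of $W^{-1}$ is $-\frac12M^{-1}$.

Let row $j$ of $W^{-1}$ have the largest $\ell_1$ norm, and call this norm $1/\varepsilon$. Then $1/\varepsilon\ge\chi(N-1)/2$, which is the required bound on $\varepsilon$. Negating a row of $W$ negates the corresponding column of $W^{-1}$ and changes none of these norms. We may therefore assume that row $j$ of $W^{-1}$ is nonnegative.

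Let $z_1,\ldots,z_N$ be the rows of $W$, and let $e$ be the $j$th coordinate vector. Put

$$c^{\mathsf T}=\varepsilon\, e^{\mathsf T}W^{-1},\qquad w=-\varepsilon\, W^{-1}\mathbf 1.$$

All these quantities are rational. The vector $c$ is a probability vector, and $\|w\|_\infty\le1$ by the choice of $j$. The identities $c^{\mathsf T}W=\varepsilon e^{\mathsf T}$ and $Ww=-\varepsilon\mathbf 1$ are (7). ∎
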